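# A SHARP THRESHOLD FOR THE NUMBER OF POINTWISE STATE CONSTRAINTS IN SPARSE CONTROL OF THE POISSON EQUATION WITH MANY ACTUATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the Poisson equation in a convex polygon or polyhedron by a lattice of $M$ actuators of unit mass, with sparsity cost $\beta\|u\|_1$. The state should obey a bound in an interior Lipschitz region, but the bound is imposed at only $\ell$ points. The state equation is solved exactly, or by linear finite elements on quasi-uniform meshes that resolve the actuators. We determine how many points are necessary and sufficient, as $M\to\infty$, for $L^2$ convergence to the optimal state that obeys the bound throughout the region.

The condition is $\lim \ell/g\ge\kappa_*$. Here $g\sim(\log M)/(4\pi)$ in two dimensions, $g\sim cM^{1/3}$ in three, and $\kappa_*\in[0,\infty]$ is given by the Lagrange multipliers of the limit problem. Below the threshold, every placement of the points leaves a violation that does not tend to zero. For a bounded target, a constant positive bound and a sufficiently large region, $\kappa_*$ is the shadow price of the bound divided by $2\beta$. In that case we also prove an error estimate for sufficiently dense grids of points. For a constant negative bound and a constant nonnegative target, $\kappa_*=\infty$.

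**Key words.** Optimal control, sparsity, pointwise state constraints, semi-infinite programming, finite element method, error estimates.

**AMS subject classifications.** 49J20, 49K20, 49M25, 65N30, 90C34.

## 1. Introduction

A 1-norm penalty is a standard way to decide where to act on a system: one offers many candidate actuators and lets the optimization discard those it does not need [15]. Often the state must also respect a bound in a region, as the temperature of tissue must in a thermal treatment. It is convenient to impose such a bound at finitely many points.

Merino and Nenjer [9] analyze this model with $M$ actuators and $\ell$ points. Under a Slater condition they obtain a finite element error of order $h^2|\log h|$ for the control. Their estimate is for fixed $M$ and $\ell$. It leaves open how many points are needed for the computed control to respect the bound in the region.

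With a fixed $L^2$ cost on the source, the states are equicontinuous, so the number of points needed for a given accuracy does not depend on $M$. With the 1-norm this fails. Near its own position, an actuator of unit mass produces a state of size $g$, of order $\log M$ in the plane and $M^{1/3}$ in space. A sink of strength $1/g$ therefore lowers the state by about one unit at a constraint point and hardly changes it elsewhere. The optimizer can satisfy each point constraint almost for free.

We quantify this effect exactly for the Poisson equation with a lattice of actuators of unit mass. The Tikhonov parameter and the bounds on the coefficients stay fixed. Suppose that $\ell/g\to\kappa$.

* **The threshold (Theorem 3.3).** The points can be placed so that the states converge in $L^2$ to the correct limit if and only if
$$\kappa\ \ge\ \kappa_*=\min\int\frac{d\mu}{\beta-p}.$$
The minimum is over the multipliers $\mu$ of the limit problem, and $p$ is the associated adjoint state. The bound may be any continuous function, and nothing is assumed about the active set. For every $\kappa$ we also identify the limit of the optimal value under the best placement.

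* **Its value (Theorem 3.5).** Consider a bounded target, a constant bound $b>0$ and a sufficiently large region. Let $\Lambda$ be the rate at which the optimal value falls when $b$ is raised. Then $\kappa_*=\Lambda/(2\beta)$, so the critical number of points in the plane is
$$\frac{\Lambda}{8\pi\beta}\,\log M .$$
Below the threshold, the best placements solve in the limit the constrained problem for a larger bound, which we identify. For a constant negative bound and a constant nonnegative target, no fixed multiple of $g$ suffices.

* **An error estimate (Theorem 3.6).** In the first of these two cases, a condition on the data guarantees convergence with a rate for a regular grid of $O(g)$ points.

The estimates in [9, 10] concern fixed sets of actuators and points. Merino, Neitzel and Tröltzsch [8] impose the bound in a whole subdomain, again for fixed $M$. Neitzel and Wollner [11] treat the discretization of a state constraint as a separate source of error, without a sparsity term. State-constrained sparse control with bounded source densities is studied in [4], and the approximation of measure-valued controls without state constraints in [3, 12].

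Our critical scaling, in which the number of points times the capacity of an actuator is of order one, is that of Cioranescu and Murat [6]. See [1] for constraints on many small sets. Those works concern gradient energies with constraints on given perforations. Here the constraints act at points, the small scale comes from the actuators, and the placement is optimized. We know of no earlier threshold for the number of state constraints in this setting.

Section 2 introduces the problem, its limit and the dual problem. Section 3 describes the discretization and states the main results. Section 4 rewrites the finite problem in terms of multipliers, and Section 5 derives the threshold. Section 6 treats constant bounds, and Section 7 proves the error estimate.

## 2. The sparse control problem, its limit and optimality conditions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron with boundary $\Gamma$. Let $K\subset\Omega$ be the closure of a nonempty open set with Lipschitz boundary. We fix $y_d\in L^2(\Omega)$, $b\in C(\bar\Omega)$, and numbers $\alpha\ge0$, $\beta>0$, $u_a<0<u_b$. The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The solution operator of $-\Delta$ with zero Dirichlet data is $G$.

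Let $\varphi\ge0$ be a bounded even function with integral one and support in $Q=[-\frac12,\frac12]^d$. For $H>0$, let $z_1,\dots,z_M$ be the points of $H\mathbb Z^d$ with $z_i+HQ\subset\Omega$. The actuators are
$$e_i=H^{-d}\varphi\big((\cdot-z_i)/H\big).$$
Thus $M\sim|\Omega|H^{-d}$, and $\|u\|_1$ is the $L^1$ norm of the source $\sum_iu_ie_i$. For a finite set $X\subset\Omega$, the problem of [9] reads
$$
(\mathbf P_X)\qquad
\begin{cases}
\min\limits_{u\in\mathbb R^M}\ f(u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_2^2+\beta\|u\|_1\\
\text{subject to:}\\
\quad y=\sum_{i=1}^Mu_iy_i,\\
\quad y(x)\le b(x)\quad\forall x\in X,\\
\quad u_a\le u_i\le u_b\quad\forall i=1,\dots,M.
\end{cases}
$$
Here $y_i$ is $Ge_i$ or its finite element approximation. We write $u_X$ for any solution, $y_X$ for its state and $V_X$ for the optimal value.

Let $\mathcal M=C_0(\Omega)^*$ be the space of finite measures on $\Omega$. The problem that $(\mathbf P_X)$ is meant to approximate is
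$$
(\mathbf P)\qquad
\begin{cases}
\min\limits_{w\in\mathcal M}\ J(w)=\frac12\|Gw-y_d\|^2+\beta\|w\|_{\mathcal M}\\
\text{subject to: } Gw\le b\ \text{ a.e. in }K.
\end{cases}
$$
Since $\Omega$ is convex, $G$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H^1_0(\Omega)$, and hence compactly into $C_0(\Omega)$. By duality, $w_n\rightharpoonup^*w$ in $\mathcal M$ implies $Gw_n\to Gw$ in $L^2(\Omega)$.

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $K$. A large multiple $w^\circ$ of $\Delta\chi$ satisfies
$$Gw^\circ\le b-2\quad\text{on }K.\tag{2.1}$$
By compactness and strict convexity, $(\mathbf P)$ has a unique solution $\bar w$. Its state is $\bar y$ and its value is $V$.

### 2.1. Potentials

Write the Green function as $G(x,z)=\Phi(x-z)-R(x,z)$, where $\Phi$ is the fundamental solution. If one variable stays in a compact subset of $\Omega$, then $R$ and its derivatives in that variable are bounded, uniformly in the other.

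Let $\rho_r\ge0$ be a standard radial mollifier of radius $r$. The function $\Phi_r=\Phi-\rho_r*\Phi$ is nonnegative, vanishes outside $B_r$, and has integral $Cr^2$. For a measure $w$ with compact support in $\Omega$ and small $r$, the mean value property gives
$$
G(\rho_r*w)=Gw-\Phi_r*w=
\begin{cases}\rho_r*Gw&\text{where }\operatorname{dist}(\cdot,\Gamma)>r,\\ Gw&\text{elsewhere.}\end{cases}\tag{2.2}
$$

For $q\in L^2(\Omega)$ and a finite measure $\mu\ge0$ on $K$, define at every point
$$p(x)=Gq(x)+\int G(x,z)\,d\mu(z).$$
This is the sum of a continuous and a superharmonic function. It is lower semicontinuous, and $\rho_r*p(x)\to p(x)$ for every $x$. In particular, if $|p|\le\beta$ almost everywhere, then $|p|\le\beta$ everywhere. In that case the same two properties and the identity $|a|=a+2(-a)_+$ give
$$\big(\rho_r*|p-p(x)|\big)(x)\to0\qquad\text{for every }x\in\Omega.\tag{2.3}$$

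### 2.2. Duality

We call $(q,\mu)$ a *dual pair* if $|p|\le\beta$, and set
$$D(q,\mu)=-\tfrac12\|q\|^2-(q,y_d)-\int b\,d\mu,\qquad N(q,\mu)=\int\frac{d\mu}{\beta-p}\in[0,\infty].$$
Since $p\ge-\beta$, we have
$$\mu(K)\le2\beta N(q,\mu).\tag{2.4}$$
For all $q,\mu\in L^2(\Omega)$ and $w\in\mathcal M$, with $p=G(q+\mu)$, expanding the square gives
$$J(w)+(\mu,Gw-b)=D(q,\mu)+\tfrac12\|Gw-y_d-q\|^2+\beta\|w\|_{\mathcal M}+\int p\,dw.\tag{2.5}$$

**Lemma 2.1.** *Let $0\le m\in L^2(\Omega)$, and let $w$ minimize $J(w)+(m,(Gw-b)_+)$ over $\mathcal M$. Put $y=Gw$ and $q=y-y_d$. There is $\mu\in L^2(\Omega)$ such that, with $p=G(q+\mu)$,*
$$0\le\mu\le m,\qquad\mu\,(y-b)=m\,(y-b)_+,\qquad|p|\le\beta,\qquad\int p\,dw=-\beta\|w\|_{\mathcal M}.$$
*The minimal value is $D(q,\mu)$.*

*Proof.* The functional is $F(Gw)+\beta\|w\|_{\mathcal M}$, with $F$ convex and continuous on $L^2(\Omega)$. The sum and chain rules give $q+\mu\in\partial F(y)$ with $-G(q+\mu)\in\beta\,\partial\|\cdot\|_{\mathcal M}(w)$. These inclusions are the four stated conditions. The value follows from (2.5). ∎

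**Lemma 2.2.** *Let $(q,\mu)$ be a dual pair. There are dual pairs $(\theta_nq,\mu_n)$, with potentials $p_n$, such that*
$$\theta_n\uparrow1,\qquad\mu_n\in C_c^\infty(\operatorname{int}K),\qquad\mu_n\rightharpoonup^*\mu,\qquad\max|p_n|<\beta.$$
*If $\mu\neq0$, then $N(\theta_nq,\mu_n)<N(q,\mu)$. If $\mu=0$, then $\mu_n=0$.*

*Proof.* Assume $\mu\ne0$ and fix $\theta\in(0,1)$. Since $K$ is Lipschitz, there is $\xi\in C_c^\infty(\Omega;\mathbb R^d)$ such that $\Psi_s=\mathrm{id}+s\xi$ maps $K$ into its interior for small $s>0$. This diffeomorphism of $\Omega$ changes distances by a factor $1+O(s)$. Hence, uniformly for $x\in\Omega$ and $z\in K$,
$$G(\Psi_sx,\Psi_sz)=(1+O(s))\,G(x,z)+O(s).$$
Let $\mu^s$ be the image of $\mu$ under $\Psi_s$, and let $p^s=Gq+G\mu^s$. Since $G\mu=p-Gq$ is bounded, $p^s\circ\Psi_s\to p$ uniformly.

For small $r$, put $\mu^{s,r}=\rho_r*\mu^s\in C_c^\infty(\operatorname{int}K)$ and $p^{s,r}=Gq+G\mu^{s,r}$. By (2.2) and the uniform continuity of $Gq$,
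$$p^{s,r}\le p^s,\qquad\limsup_{r\to0}\,\max|p^{s,r}|\le\sup|p^s|.$$
Thus $\theta\max|p^{s,r}|<\beta$ if first $s$ and then $r$ is small.

The function $\phi(\tau)=\theta/(\beta-\theta\tau)$ is increasing and Lipschitz on a neighborhood of $[-\beta,\beta]$. Therefore
$$N(\theta q,\theta\mu^{s,r})=\int\phi(p^{s,r})\,d\mu^{s,r}\le\int\rho_r*\phi(p^s)\,d\mu^s.$$
Property (2.3) also holds for the bounded potential $p^s$. By dominated convergence, the right side tends to $\int\phi(p^s\circ\Psi_s)\,d\mu$ as $r\to0$. This tends to $\int\phi(p)\,d\mu$ as $s\to0$. The last integral is finite, and it is smaller than $N(q,\mu)$ because $\phi(p)<1/(\beta-p)$. Now let $\theta\uparrow1$ and choose $s,r$ accordingly. ∎

For $\kappa\in[0,\infty]$ we define, over dual pairs,
$$W(\kappa)=\max\{D(q,\mu):N(q,\mu)\le\kappa\},\qquad\kappa_*=\min\{N(q,\mu):D(q,\mu)=V\}.\tag{2.6}$$

**Theorem 2.3.** *Every dual pair satisfies*
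$$D(q,\mu)+\tfrac12\|\bar y-y_d-q\|^2\le V.\tag{2.7}$$
*Both extrema in (2.6) are attained, $W(0)=\min_{\mathcal M}J$, and $W(\infty)=V$. Moreover, $W(\kappa)=V$ if and only if $\kappa\ge\kappa_*$.*

*Proof.* For the pairs of Lemma 2.2, (2.7) follows from (2.5) with $w=\bar w$. Passing to the limit gives the general case.

Testing $-\Delta p=q+\mu$ with $\chi$ gives $\mu(K)\le C(1+\|q\|)$. Hence the superlevel sets of $D$ are bounded. Suppose that dual pairs satisfy $q_n\rightharpoonup q$ and $\mu_n\rightharpoonup^*\mu$. Their potentials converge in $L^2(\Omega)$, so the limit is a dual pair, and $D$ is upper semicontinuous along the sequence. For $T>0$ put
$$p^T=Gq+\int\min\{G(\cdot,z),T\}\,d\mu(z).$$
Then $p^T$ is continuous and $p^T\uparrow p$. By monotone convergence,
$$N(q,\mu)=\sup_{T,\varepsilon>0}\int\frac{d\mu}{\beta+\varepsilon-p^T}.\tag{2.8}$$
Since $p_n^T\to p^T$ uniformly on $K$, formula (2.8) shows that $N$ is lower semicontinuous. The extrema are therefore attained whenever their admissible sets are nonempty. The pair $(0,0)$ is admissible for every $W(\kappa)$.

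Lemma 2.1 with $m=0$, together with (2.4) and (2.5), gives $W(0)=\min J$. With $m=n\mathbf 1_K$, the penalized minima tend to $V$ by weak* compactness, and each is the value of a dual pair. Hence $W(\infty)=V$, and the set defining $\kappa_*$ is nonempty. The last assertion follows from attainment. ∎

The pairs with $D=V$ have $q=\bar y-y_d$. Their measures are the Lagrange multipliers of $(\mathbf P)$, and their potentials are the adjoint states. Note that $\kappa_*>0$ exactly when the unconstrained minimizer of $J$ violates the bound.

## 3. Finite element approximation and main results

### 3.1. The discrete states

Let $G_h$ be the Galerkin approximation of $G$ by continuous piecewise linear functions on a shape-regular, quasi-uniform family of meshes. We put $y_i=G_he_i$. The value $h=0$ is allowed and stands for $G_h=G$. All limits are taken along a sequence $H\to0$, under the following standing assumption.

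*Hypothesis 3.1.* If $d=2$, then $h\le H$. If $d=3$, then $h/H\to0$.

The height of an actuator's own peak is measured by
$$
g=\frac1{2\pi}\log\frac1H\quad(d=2),\qquad
g=\frac1H\,\min_{\zeta\in\mathbb R^3}\,\max_{k\in\mathbb Z^3}(\Phi*\varphi)(\zeta-k)\quad(d=3).\tag{3.1}
$$
Thus $g\sim(\log M)/(4\pi)$ for $d=2$ and $g\sim cM^{1/3}$ for $d=3$. If $d=3$, we fix a minimizer $\zeta_*$ in (3.1) and call the points of $H(\zeta_*+\mathbb Z^3)$ *favorable*. If $d=2$, every point is called favorable. Let $K'\subset\Omega$ be a fixed compact neighborhood of $K$.

**Proposition 3.2.** *The following statements hold for small $H$, uniformly in $i$ and $x\in K'$, with $r=|x-z_i|$.*

*(a) $\|y_i-Ge_i\|\le Ch^{2-d/2}$ and $|y_i(x)-Ge_i(x)|\le Ch^{2-d/2}(r+H)^{-d/2}$.*

*(b) $\|y_i-G(\cdot,z_i)\|\to0$ and $|y_i(x)|\le C/(r+H)$. For each $r_0>0$, $y_i(x)-G(x,z_i)\to0$ where $r\ge r_0$.*

*(c) For each $T$ there is $r_T>0$ such that $y_i(x)\ge T$ if $r+H\le r_T$.*

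*(d) There is an index $i(x)$ with $|x-z_{i(x)}|\le CH$ and $y_{i(x)}(x)\ge(1-o(1))g$. If $x$ is favorable, then $\max_iy_i(x)\le(1+o(1))g$.*

*Proof.* We use two known estimates. The first follows from the $L^2$ error estimate, interpolation and an inverse inequality [5]:
$$\|(G-G_h)v\|_{L^\infty(\Omega)}\le Ch^{2-d/2}\|v\|.\tag{3.2}$$
The second is the interior estimate of Schatz and Wahlbin [14]. Let $B\subset\Omega$ be a ball with center $x$ and radius $\varrho\ge C_0h$, and let $I_h$ be the nodal interpolant. Then
$$|(G-G_h)v(x)|\le C\log(\varrho/h)\,\|Gv-I_hGv\|_{L^\infty(B)}+C\varrho^{-d/2}\|(G-G_h)v\|_{L^2(B)}.\tag{3.3}$$

The first bound in (a) is the dual form of (3.2). Since $\|e_i\|\le CH^{-d/2}$, estimate (3.2) also gives the second bound for $r\le C_1H$, with any fixed $C_1$.

For $r>C_1H$ with $C_1$ large, take $\varrho=cr$ with $c$ small, depending on $K'$. Near $B$ we have $|\nabla^2Ge_i|\le Cr^{-d}$. The right side of (3.3) is then at most
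$$Ch^2r^{-d}\log(r/h)+Ch^{2-d/2}r^{-d/2}\le Ch^{2-d/2}r^{-d/2}.$$
This proves (a).

On $K'$ we have $Ge_i=\Phi*e_i+O(1)$. In three dimensions, $(\Phi*e_i)(x)$ lies between two positive multiples of $1/(r+H)$. So (a) and Hypothesis 3.1 give
$$
y_i(x)=\begin{cases}\frac1{2\pi}\log\frac1{r+H}+O(1),&d=2,\\[1mm] (1+o(1))\,H^{-1}(\Phi*\varphi)\big((x-z_i)/H\big)+O(1),&d=3.\end{cases}
$$
These formulas give (c), (d) and the bound in (b). The two limits in (b) follow from (a), because $z\mapsto G(\cdot,z)\in L^2(\Omega)$ is uniformly continuous, and so is $G(x,z)$ for $x\in K'$ away from the diagonal. ∎

By (b) and convergence of Riemann sums, every $v\in C_c(\Omega)$ satisfies
$$\sum_iH^dv(z_i)\,y_i\to Gv\qquad\text{in }L^2(\Omega)\text{ and uniformly on }K'.\tag{3.4}$$

### 3.2. The number of constraint points

Let $\ell=\ell_H$ be nonnegative integers. A *placement* is a sequence of sets $X=X_H\subset K$ with at most $\ell$ points each. The points may cluster and may depend on all the data. Since $(\mathbf P_X)$ relaxes the state constraint, a larger value $V_X$ means a tighter relaxation.

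**Theorem 3.3.** *Assume Hypothesis 3.1, and let $\ell/g\to\kappa\in[0,\infty]$.*

*(i) We have*
$$\sup_{X\subset K,\ \#X\le\ell}V_X\ \longrightarrow\ W(\kappa).$$
*If a placement satisfies $V_X\to W(\kappa)$, its states are precompact in $L^2(\Omega)$. Each limit point equals $y_d+q$ for a maximizer $(q,\mu)$ in the definition of $W(\kappa)$.*

*(ii) If $\kappa\ge\kappa_*$, there are placements with $V_X\to V$. For each of them, $y_X\to\bar y$ in $L^2(\Omega)$ and $\sum_iu_{X,i}e_i\rightharpoonup^*\bar w$.*

*(iii) If $\kappa<\kappa_*$, there is $c>0$ such that every placement satisfies*
$$\liminf\int_K(y_X-b)_+\,dx\ge c.$$

*(iv) If $\kappa=0$, then for every placement $y_X$ converges in $L^2(\Omega)$ to the state of the unconstrained minimizer of $J$.*

The threshold can be evaluated when the bound is constant.

*Hypothesis 3.4.* The bound $b$ is a positive constant, $y_d\in L^\infty(\Omega)$, and $K$ contains almost all points of
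$$\{x\in\Omega:\ y_d(x)>b,\ \ \|G(x,\cdot)\|\,\|y_d\|\ge\beta\}.$$

The last condition holds if $y_d\le b$ outside $K$. It also holds if $K$ omits only a sufficiently thin boundary layer, since $\|G(x,\cdot)\|\to0$ at $\Gamma$. We write $V(t)$ and $\bar y_t$ for the value and optimal state of $(\mathbf P)$ with the constant bound $t$.

**Theorem 3.5.** *(a) Under Hypothesis 3.4, $V(\cdot)$ is continuously differentiable on $[b,\infty)$, and*
$$\kappa_*=\frac{-V'(b)}{2\beta}\le\frac1{2\beta}\int_K(y_d-b)_+\,dx.$$
*For $0\le\kappa<\kappa_*$ there is $t>b$ with $-V'(t)=2\beta\kappa$, and*
$$W(\kappa)=V(t)+2\beta\kappa\,(t-b).$$
*In the setting of Theorem 3.3, every placement with $V_X\to W(\kappa)$ then satisfies $y_X\to\bar y_t$ in $L^2(\Omega)$.*

*(b) If $b$ and $y_d$ are constants with $b<0\le y_d$, then $\kappa_*=\infty$.*

The placements constructed for Theorem 3.3 depend on a multiplier. The next result uses the data only.

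**Theorem 3.6.** *Assume Hypotheses 3.1 and 3.4. Let $\delta=\delta_H\to0$ with $\delta\ge8H$, and let $X$ consist of the points of $\delta\mathbb Z^d$ within distance $2\delta$ of $K$. Suppose that, for a fixed $\theta<1$,*
$$\delta^d\,\|(y_d-b)_+\|_{L^\infty(\Omega)}\ \max_i\max_{x\in X}y_i(x)\le2\beta\theta.\tag{3.5}$$
*Then, for small $H$ and with $C$ independent of $\delta$, $H$ and $h$,*
$$|V_X-V|+\|y_X-\bar y\|^2\le C\big(\delta^2|\log\delta|+H|\log H|+h^{2-d/2}H^{-1/2}\big).\tag{3.6}$$

The maximum in (3.5) is $O(g)$, so the condition can be met with $O(\log M)$ points in the plane and $O(M^{1/3})$ points in space. In the plane, the right side of (3.6) is $O(\ell^{-1}\log\ell+M^{-1/4})$, where $\ell=\#X$. The three theorems are proved in Sections 5, 6 and 7.

## 4. Reformulation of $(\mathbf P_X)$ in terms of multipliers

For $q\in L^2(\Omega)$ and a measure $\nu\ge0$ on $X$, put
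$$p_i=(q,y_i)+\int y_i\,d\nu,\qquad i=1,\dots,M.$$
For $y=\sum_iu_iy_i$, the counterpart of (2.5) is
$$f(u)+\int(y-b)\,d\nu=D(q,\nu)+\tfrac12\|y-y_d-q\|^2+\sum_i\Big(p_iu_i+\beta|u_i|+\frac\alpha2u_i^2\Big).\tag{4.1}$$
Taking $u=u_X$ gives, for all such $q$ and $\nu$,
$$V_X\ge D(q,\nu)+\tfrac12\|y_X-y_d-q\|^2-\|u_X\|_1\max_i(|p_i|-\beta)_+.\tag{4.2}$$

**Lemma 4.1.** *For small $H$ and every finite $X\subset K$, problem $(\mathbf P_X)$ has a solution. With $q=y_X-y_d$, there is a measure $\nu\ge0$ on $X$ such that, for every $\varepsilon>0$,*
$$\|u_X\|_1+\|q\|+\nu(K)\le C,\qquad V_X\le D(q,\nu),\qquad\sum_i(|p_i|-\beta-\varepsilon)_+\le C_\varepsilon.$$
*The constants do not depend on $H$, $h$ or $X$.*

*Proof.* Put $u_i^\circ=H^dw^\circ(z_i)$. For small $H$ this vector lies in the box and has bounded cost. By (2.1) and (3.4), its state is at most $b-1$ on $K$. Hence a solution exists, and $V_X$, $\|u_X\|_1$ and $\|q\|$ are bounded.

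Let $\nu$ be a Lagrange multiplier. Then $u_X$ minimizes the left side of (4.1) over the box, with value $V_X$. Inserting $u^\circ$ gives $0\le V_X\le f(u^\circ)-\nu(K)$, so $\nu(K)\le C$.

The term $\frac12\|y-y_d-q\|^2$ in (4.1) vanishes at $u_X$ together with its gradient. Therefore
$$V_X=D(q,\nu)-\sum_i\omega_i,\qquad\omega_i=-\min_{u_a\le\tau\le u_b}\Big(p_i\tau+\beta|\tau|+\frac\alpha2\tau^2\Big)\ge0.$$
It follows that $V_X\le D(q,\nu)$ and $\sum_i\omega_i\le C$. Choose $\tau_\varepsilon>0$ with $\tau_\varepsilon\le\min\{-u_a,u_b\}$ and $\alpha\tau_\varepsilon\le2\varepsilon$. Testing with $\tau=\pm\tau_\varepsilon$ gives $\omega_i\ge\tau_\varepsilon(|p_i|-\beta-\varepsilon)_+$, which proves the last bound. ∎

## 5. Derivation of the threshold

An atom of mass $a$ in the multiplier raises the nearest $p_i$ by about $ag$ above the background value $p$. Since $p_i$ can hardly exceed $\beta$, one point carries a mass of at most about $(\beta-p)/g$. Representing $\mu$ should therefore take $gN(q,\mu)$ points. We now prove both halves of this statement.

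**Proof of Theorem 3.3.**

*Upper bound for arbitrary placements.* Take any placement, and let $(q_H,\nu_H)$ be given by Lemma 4.1. Every subsequence has a further subsequence along which $\sum_iu_{X,i}e_i\rightharpoonup^*w$ and $\nu_H\rightharpoonup^*\mu$. By Proposition 3.2(a), $y_X\to Gw$ in $L^2(\Omega)$. With $q=Gw-y_d$, we have along this subsequence
$$J(w)\le\liminf V_X\le\limsup V_X\le D(q,\mu).\tag{5.1}$$
We claim that $(q,\mu)$ is a dual pair with $N(q,\mu)\le\kappa$.

For $v\in C_c(\Omega)$, (3.4) gives $\sum_iH^dv(z_i)p_i\to(v,p)$. By Lemma 4.1,
$$\Big|\sum_iH^dv(z_i)p_i\Big|\le(\beta+\varepsilon)\sum_iH^d|v(z_i)|+C_\varepsilon H^d\max|v|.$$
Hence $|(v,p)|\le\beta\|v\|_{L^1(\Omega)}$, and $|p|\le\beta$.

Next, group the points by actuator:
$$\nu^i=\nu_H\big(\{x\in X:\ i(x)=i\}\big),\qquad I=\{i:\nu^i>0\}.$$
Then $\#I\le\ell$ and $\sum_{i\in I}\nu^i\delta_{z_i}\rightharpoonup^*\mu$. Fix $T,\varepsilon>0$. By Proposition 3.2(b) and (c),
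$$y_i(x)\ge\min\{G(x,z_i),T\}-o(1)\qquad\text{for all }x\in K.$$
At the points with $i(x)=i$ we use the stronger bound (d). Since $g\to\infty$, we obtain, uniformly in $i\in I$,
$$p_i\ge p^T(z_i)+(1-o(1))\,g\,\nu^i-o(1).$$
For small $H$ this implies
$$(1-o(1))\,g\,\nu^i\le\beta+2\varepsilon-p^T(z_i)+(|p_i|-\beta-\varepsilon)_+.$$
We divide by $g\,(\beta+2\varepsilon-p^T(z_i))$, in which the second factor is at least $2\varepsilon$, and sum over $I$:
$$(1-o(1))\sum_{i\in I}\frac{\nu^i}{\beta+2\varepsilon-p^T(z_i)}\le\frac\ell g+\frac{C_\varepsilon}{2\varepsilon g}.$$
In the limit, $\int(\beta+2\varepsilon-p^T)^{-1}d\mu\le\kappa$. By (2.8), $N(q,\mu)\le\kappa$, as claimed. Consequently every placement satisfies
$$\limsup V_X\le W(\kappa).\tag{5.2}$$

*Construction of a placement.* Let $(q,\mu)$ be a dual pair with $\mu\in C_c^\infty(\operatorname{int}K)$ and $\max|p|<\beta$. Assume that $N(q,\mu)<\kappa$ or $\mu=0$. By Lemma 2.2, the values of such pairs come arbitrarily close to $W(\kappa)$. We construct a placement with $\liminf V_X\ge D(q,\mu)$.

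The function $\sigma=\mu/(\beta-p)$ is continuous, has compact support in $\operatorname{int}K$, and has integral $N(q,\mu)$. Partition $\mathbb R^d$ into cubes $S$ of side $g^{-1/(2d)}$. Put $a=c\,g^{-1/d}$, with $c$ so small that each cube contains at least $g|S|\max\sigma$ points of $a\mathbb Z^d$. In each cube select $\lfloor g\int_S\sigma\rfloor$ of these points, and move each one to a nearest favorable point.

The displacements are $O(H)=o(a)$. For small $H$, the resulting points $x_j$ lie in $K$, are at least $a/2$ apart, and number at most $gN(q,\mu)\le\ell$. Define
$$\nu=\sum_j\nu_j\delta_{x_j},\qquad\nu_j=\frac{\beta-p(x_j)}g.$$
Only $O(g^{1/2})$ cubes meet $K$, so rounding loses a mass $O(g^{-1/2})$. Hence $\nu\rightharpoonup^*\mu$.

Fix $i$. At most one $x_j$ satisfies $|x_j-z_i|<a/4$. Let $s_i=\nu_jy_i(x_j)$ for that point, and let $s_i=0$ if there is none. By Proposition 3.2(c) and (d) and the continuity of $p$,
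$$0\le s_i\le\beta-p(z_i)+o(1).$$
For the other points we use $\nu_j\le Ca^d$, their separation and Proposition 3.2(b):
$$\sum_{a/4\le|x_j-z_i|\le r_0}\nu_j|y_i(x_j)|\le Cr_0^{d-1}.$$
Also $\int_{B_{r_0}(z_i)}G(x,z_i)\,d\mu(x)\le Cr_0^{d-1}$. Outside this ball, $y_i$ is uniformly close to $G(\cdot,z_i)$. After multiplication by a continuous cutoff around $z_i$, the latter functions form a bounded equicontinuous family on $K$. Using $\nu\rightharpoonup^*\mu$ and then letting $r_0\to0$, we find, uniformly in $i$,
$$p_i=p(z_i)+s_i+o(1).$$
Thus $\max_i|p_i|\le\beta+o(1)$. By (4.2) and Lemma 4.1, $\liminf V_X\ge D(q,\mu)$.

*Conclusion.* The construction and (5.2) prove the limit in (i). If $V_X\to W(\kappa)$, then every limit pair in (5.1) is a maximizer, which proves the rest of (i).

If $\kappa\ge\kappa_*$, then $W(\kappa)=V$. By (2.7), every maximizer has $y_d+q=\bar y$. Since $G$ is injective, (ii) follows.

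By (5.1) and (5.2), every limit control of every placement lies in $\{w:J(w)\le W(\kappa)\}$. If $\kappa<\kappa_*$, this weak* compact set contains no feasible point of $(\mathbf P)$. The functional $\int_K(Gw-b)_+$ therefore has a positive minimum on it, which proves (iii). If $\kappa=0$, the set consists of the unconstrained minimizer alone, which proves (iv). ∎

*Remark 5.1.* Part (iii) applies to points chosen adaptively, for instance by an exchange method. It also applies to the semi-infinite version of $(\mathbf P_X)$, in which the bound holds on all of $K$ as in [8]. If a multiplier of that problem is supported on a finite set $X_H$, then its solution solves $(\mathbf P_{X_H})$ and has no violation. Hence $\liminf\#X_H/g\ge\kappa_*$.

## 6. The case of a constant bound

The next lemma is a form of Kato's inequality up to the boundary [2]. For bounds on optimal states in sparse control, and related uses of truncation, see [12, 13].

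**Lemma 6.1.** *Let $w\in\mathcal M$ and $t\ge0$. Then $\min\{Gw,t\}=G\tilde w$ for some $\tilde w$ with $\|\tilde w\|_{\mathcal M}\le\|w\|_{\mathcal M}$. The same holds for $\max\{Gw,-t\}$.*

*Proof.* First let $w\in L^2(\Omega)$ and $y=Gw$. Take a smooth concave function $\phi$ that equals the identity on $(-\infty,t]$ and is constant on $[t+\varepsilon,\infty)$. Then $\phi(y)\in H^1_0(\Omega)$ and
$$-\Delta\phi(y)=\phi'(y)w-\phi''(y)|\nabla y|^2.$$
Testing $-\Delta y=w$ with $1-\phi'(y)\in H^1_0(\Omega)$ gives $-\int\phi''(y)|\nabla y|^2=\int(1-\phi'(y))w$. Since $0\le\phi'\le1$ and $\phi''\le0$, we get $\|\Delta\phi(y)\|_{L^1}\le\|w\|_{L^1}$. Let $\varepsilon\to0$ and use weak* compactness.

A general $w$ is a weak* limit of functions $w_n\in L^2(\Omega)$ with $\|w_n\|_{L^1}\le\|w\|_{\mathcal M}$, and we pass to the limit again. The second assertion follows by a change of sign. ∎

For a constant positive bound, truncation yields a multiplier that is a bounded function and lives only where the adjoint state is minimal.

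**Theorem 6.2.** *Assume Hypothesis 3.4 and let $t\ge b$. Then $-\|y_d\|_{L^\infty}\le\bar y_t\le t$ a.e. in $\Omega$, and the optimal control has compact support. With $q_t=\bar y_t-y_d$, there is a multiplier $\mu_t$ such that $p_t=G(q_t+\mu_t)$ satisfies*
$$0\le\mu_t\le(y_d-t)_+,\qquad\mu_t\,(p_t+\beta)=0\quad\text{a.e.}\tag{6.1}$$
*The function $\Lambda(t)=\int\mu_t$ is continuous and nonincreasing, and $V'(t)=-\Lambda(t)$.*

*Proof.* Let $w$ minimize $J$ subject to $Gw\le t$ a.e. in all of $\Omega$. Put $y=Gw$ and $q=y-y_d$. Comparison with the zero control gives $\|q\|\le\|y_d\|$. Lemma 6.1 and uniqueness give $y\ge-\|y_d\|_{L^\infty}$.

*A multiplier in $L^2$.* With $m=(y_d-t)_+$, every real $\tau$ satisfies
$$\tfrac12(\min\{\tau,t\}-y_d)^2\le\tfrac12(\tau-y_d)^2+m\,(\tau-t)_+.$$
By Lemma 6.1, $w$ therefore minimizes $J+(m,(G\,\cdot-t)_+)$ without constraints. Lemma 2.1 gives $0\le\mu\in L^2(\Omega)$ with $\mu(y-t)=0$. The continuous function $p=G(q+\mu)$ satisfies $|p|\le\beta$ and $\int p\,dw=-\beta\|w\|_{\mathcal M}$.

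Thus $w^+$ is concentrated on $\{p=-\beta\}$ and $w^-$ on $\{p=\beta\}$. In particular, $w$ has compact support, and $y$ is subharmonic in the open set $O=\{p>-\beta\}$. By the strong maximum principle, on each component of $O$ either $y\equiv t$ or $y<t$. Let $O_1$ and $O_2$ be the unions of the components of these two kinds. Then $w=0$ in $O_1$ and $\mu=0$ in $O_2$.

*Replacement by an obstacle problem.* Let $p_t$ minimize $\frac12\|\nabla v\|^2-(q,v)$ over all $v\in H^1_0(\Omega)$ with $v\ge-\beta$. We use three standard facts [7]:

* $\mu_t:=-\Delta p_t-q$ satisfies $0\le\mu_t\le(-q)_+$ and $\mu_t(p_t+\beta)=0$.
* $p_t$ is the least $v\in H^1_0(\Omega)$ with $v\ge-\beta$ and $-\Delta v\ge q$.
* $p_t\in H^1_0(\Omega)$ depends continuously on $q\in L^2(\Omega)$.

In particular, $p_t\in H^2(\Omega)$ and $-\beta\le p_t\le p\le\beta$. So $p_t=p$ outside $O$. In $O_2$, the continuous function $p-p_t\ge0$ is subharmonic, and it vanishes on $\partial O_2$. Hence it vanishes in $O_2$.

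We have shown that $p_t=p$ outside $O_1$, and therefore $\mu_t=\mu$ a.e. there. Since $y=t$ and $w=0$ in $O_1$, it follows that
$$\mu_t\,(y-t)=0,\qquad\int p_t\,dw=-\beta\|w\|_{\mathcal M}.\tag{6.2}$$
The first identity turns the bound $\mu_t\le(-q)_+$ into the bound in (6.1).

*Return to $K$.* We have $p_t(x)\ge Gq(x)\ge-\|G(x,\cdot)\|\,\|y_d\|$. By (6.1) and Hypothesis 3.4, $\mu_t$ vanishes outside $K$, so $(q,\mu_t)$ is a dual pair. Write $D_t$ for the dual functional with bound $t$. By (2.5), (6.2) and (2.7),
$$V(t)\le J(w)=D_t(q,\mu_t)\le V(t).$$
Thus $y=\bar y_t$, and $\mu_t$ is a multiplier.

*Dependence on $t$.* Applying (2.7) with bound $s\ge b$ to $(q_t,\mu_t)$ gives
$$V(s)\ge V(t)-(s-t)\Lambda(t)+\tfrac12\|\bar y_s-\bar y_t\|^2.\tag{6.3}$$
Adding the same inequality with $s$ and $t$ exchanged yields
$$\|\bar y_s-\bar y_t\|^2\le(s-t)\big(\Lambda(t)-\Lambda(s)\big).$$
Hence the bounded function $\Lambda$ is nonincreasing, and $t\mapsto q_t$ is continuous. Then $t\mapsto\mu_t$ is continuous in $H^{-1}(\Omega)$ and bounded in $L^2(\Omega)$, so it is weakly continuous in $L^2(\Omega)$. Thus $\Lambda$ is continuous, and (6.3) gives $V'=-\Lambda$. ∎

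**Proof of Theorem 3.5.**

*(a)* By (6.1), $N(q_t,\mu_t)=\Lambda(t)/(2\beta)$. Taking $t=b$ gives
$$2\beta\kappa_*\le\Lambda(b)\le\int_K(y_d-b)_+\,dx.$$
Now let $0\le2\beta\kappa<\Lambda(b)$. Since $\Lambda$ is continuous and vanishes for large $t$, there is $t>b$ with $\Lambda(t)=2\beta\kappa$. By (2.4) and (2.7), every dual pair with $N\le\kappa$ satisfies
$$D_b(q,\mu)=D_t(q,\mu)+(t-b)\mu(K)\le V(t)-\tfrac12\|q_t-q\|^2+2\beta\kappa(t-b).$$
Equality holds for $(q_t,\mu_t)$. Therefore every maximizer has $q=q_t$, and
$$W(\kappa)=V(t)+2\beta\kappa(t-b)=V(b)-\int_b^t\big(\Lambda(s)-2\beta\kappa\big)\,ds<V(b).$$
Hence $\kappa<\kappa_*$, which proves $\kappa_*=\Lambda(b)/(2\beta)$. The convergence to $\bar y_t$ follows from Theorem 3.3(i).

*(b)* Truncating $\bar y$ to $[b,y_d]$ preserves feasibility and, by Lemma 6.1, does not increase $J$. So $b\le\bar y\le y_d$, and $q=\bar y-y_d\le0$.

We also have $\bar y\in H^1_0(\Omega)$. Indeed, approximate $\bar w$ by $w_n$ as in Lemma 6.1, and let $\tilde y_n$ be $Gw_n$ truncated to $[-k,k]$, where $k=\|\bar y\|_{L^\infty}$. Testing with $\tilde y_n$ gives $\|\nabla\tilde y_n\|^2\le k\|\bar w\|_{\mathcal M}$, and $\tilde y_n\to\bar y$ in $L^2(\Omega)$.

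Suppose that $\kappa_*<\infty$. Lemma 2.2 gives dual pairs $(\theta_nq,\mu_n)$ with $N\le\kappa_*$ and $D\to V$. Their potentials $p_n$ lie in $H^2(\Omega)\cap H^1_0(\Omega)$, and $\max|p_n|<\beta$. By (2.5),
$$\int(\beta+p_n)\,d\bar w^++\int(\beta-p_n)\,d\bar w^-\to0.\tag{6.4}$$
Put $\eta_n=\log\big(\beta/(\beta-p_n)\big)$. Testing the equation for $p_n$ and using $q\le0$, we find
$$\|\nabla\eta_n\|^2=\int(\theta_nq+\mu_n)\Big(\frac1{\beta-p_n}-\frac1\beta\Big)dx\le\kappa_*+\frac{\|q\|_{L^1}}\beta.$$
For $T>0$ let $v_n=\min\{(\eta_n)_+,T\}\in H^1_0(\Omega)\cap C_0(\Omega)$. This is a fixed continuous function of $p_n$, with value $0$ at $-\beta$ and value $T$ at $\beta$. By (6.4), $\int v_n\,d\bar w\to-T\bar w^-(\Omega)$. On the other hand,
$$\Big|\int v_n\,d\bar w\Big|=|(\nabla\bar y,\nabla v_n)|\le C$$
independently of $n$ and $T$. Hence $\bar w^-=0$ and $\bar y\ge0$. This contradicts $\bar y\le b<0$ in $K$. ∎

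## 7. Derivation of the error estimate

**Proof of Theorem 3.6.** Put
$$\varepsilon_1=\delta^2|\log\delta|+h^{2-d/2},\qquad\varepsilon_2=H|\log H|+h^{2-d/2}H^{-1/2}.$$
Both tend to zero. Let $(q,\mu,p)=(q_b,\mu_b,p_b)$ be given by Theorem 6.2.

*Lower bound.* Let $\psi_j$ be the multilinear hat functions of the grid $\delta\mathbb Z^d$, with nodes $x_j$. Put $\nu_j=(\mu,\psi_j)$ and $\nu=\sum_j\nu_j\delta_{x_j}$. This measure is supported in $X$ and has the same mass as $\mu$. Since $b$ is constant, $D(q,\nu)=V$. By (6.1),
$$0\le\nu_j\le\delta^d\|(y_d-b)_+\|_{L^\infty}.$$

Fix $i$. At most one node satisfies $|x_j-z_i|<\delta/2$. Let $s_i=\nu_jy_i(x_j)$ be its contribution to $p_i$, with $s_i=0$ if there is none. Let $\sum'$ run over the other nodes of $X$. By Proposition 3.2(a),
$$|(q,y_i-Ge_i)|+{\sum}'\nu_j\,|y_i(x_j)-Ge_i(x_j)|\le Ch^{2-d/2}\Big(1+{\sum}'\delta^d|x_j-z_i|^{-d/2}\Big)\le Ch^{2-d/2}.$$
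Next consider
$${\sum}'\nu_j\,Ge_i(x_j)-(\mu,Ge_i)=\Big(\mu,\ {\sum}'Ge_i(x_j)\psi_j-Ge_i\Big).$$
On a grid cube that meets $K$ and lies at distance $r\ge\delta$ from $z_i$, the second factor is an interpolation error, bounded by $C\delta^2r^{-d}$. Since $\mu$ is bounded, these cubes contribute $O(\delta^2|\log\delta|)$ in total.

Only a bounded number of cubes lie closer to $z_i$. On each of them, the integral of $Ge_i$ is $O(\delta^2|\log\delta|)$, and so is $\delta^dGe_i(x_j)$ at every retained node. As $(q+\mu,Ge_i)=(p,e_i)$, we conclude that
$$p_i=(p,e_i)+s_i+O(\varepsilon_1).$$

Here $|(p,e_i)|\le\beta$. By Proposition 3.2(c) and (3.5), $0\le s_i\le2\beta\theta$. If $s_i\neq0$, then $z_i$ is within $C\delta$ of $\{p=-\beta\}$, by (6.1). In that case $(p,e_i)=-\beta+o(1)$, so $(p,e_i)+s_i\le\beta$ for small $H$.

Thus $|p_i|\le\beta+C\varepsilon_1$ for all $i$. The zero control is feasible, so $\|u_X\|_1\le C$. Now (4.2) gives
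$$V_X\ge V+\tfrac12\|y_X-\bar y\|^2-C\varepsilon_1.\tag{7.1}$$

*Upper bound.* Let $r=\sqrt H$ and $v=\rho_r*\bar w$. By (2.2) and Theorem 6.2,
$$-C\le Gv\le b,\qquad\|Gv-\bar y\|_{L^1}\le CH,\qquad\|v\|_{L^1}\le\|\bar w\|_{\mathcal M}.$$
Hence $J(v)\le V+CH$. On its support $v=-(\Delta\rho_r)*\bar y$, so $\|v\|_{L^\infty}\le C/H$.

Let $\chi_i$ be the multilinear hat functions of $H\mathbb Z^d$. Put $u_i=(v,\chi_i)$ and $v_H=\sum_iu_ie_i$. Then
$$\|u\|_1\le\|v\|_{L^1},\qquad\max_i|u_i|+\|u\|_2^2\le CH^{d-1},\qquad\|v_H\|\le CH^{-1/2}.$$
Moreover,
$$Gv_H(x)-Gv(x)=\int v(z)\Big(\sum_i\chi_i(z)\,Ge_i(x)-G(x,z)\Big)dz.$$
Since $\varphi$ is even, $\sum_i\chi_i(z)e_i$ is a probability density with barycenter $z$ and support in a ball $B_{C_1H}(z)$. By Taylor's formula, the bracket is at most $CH^2|x-z|^{-d}$ in absolute value when $|x-z|\ge2C_1H$. The integral of its absolute value over the remaining $z$ is $O(H^2|\log H|)$.

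Thus $\|Gv_H-Gv\|_{L^\infty}\le CH|\log H|$. Together with (3.2), this gives
$$\|G_hv_H-Gv\|_{L^\infty(\Omega)}\le C_2\varepsilon_2.$$
For small $H$, the vector $\frac b{b+C_2\varepsilon_2}\,u$ is therefore feasible for $(\mathbf P_X)$, and its cost is at most $V+C\varepsilon_2$. So $V_X\le V+C\varepsilon_2$. Combining this with (7.1) proves (3.6). ∎

*Remark 7.1.* The threshold in Theorem 3.3 is sharp, but we do not claim that the rate in (3.6) is. The convergence statements are in $L^2(\Omega)$ and do not exclude narrow peaks between the constraint points. We have also not characterized the finiteness of $\kappa_*$ beyond the two cases of Theorem 3.5.
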